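# Spectral Horizon of Complex Ginibre Dynamics and the Dissipative Spectral Form Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The argument $\tau$ of the dissipative spectral form factor (DSFF) is a complex Fourier variable rather than a duration. We ask how much of the DSFF is determined after $T$ real time steps, and answer this for the complex Ginibre ensemble (GinUE) of size $N$. At each step an observer chooses any vector, possibly adaptively, applies the matrix (never its adjoint) and reads the result exactly. We find a sharp *horizon* at radius $\sqrt{1-T/N}$. At any fixed distance inside it, whatever the observer does, the density of states conditioned on the observations equals $N/\pi$ up to a typical error of order one. At any fixed distance outside it, a single trajectory determines smooth linear statistics with exponential accuracy. Consequently, as $N,|\tau|\to\infty$, no observer accounts for more than a fraction $T/N+o(1)$ of the connected DSFF, and a single trajectory attains this fraction if $\log|\tau|=o(N)$. The visible part of the DSFF therefore has a *linear* ramp in real time. For a single trajectory, in the same range of $\tau$, the unseen part of the DSFF amplitude is asymptotically Gaussian and independent of the observations.

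---

*Introduction.* The spectral form factor of a unitary map $U$ is the average of $|\operatorname{Tr}U^T|^2$, and its argument counts how often the map has acted. Li, Prosen and Chan [1] carried this diagnostic over to complex spectra by Fourier transforming the density of states (DOS) in the plane. For the GinUE their DSFF has a quadratic ramp, followed by a plateau from $|\tau|\sim\sqrt N$. They saw the same behaviour numerically in a dissipative kicked top and in random Markov chains. Rigorous asymptotics are now available for i.i.d. matrices at early times [2] and for the elliptic Ginibre ensemble [3].

These works take the eigenvalues as given. A plane wave in the spectral plane is not holomorphic, however, so the DSFF is not built from the trace of a propagator. The value of $|\tau|$ does not say how long the system has to be watched.

What can be learned by applying a matrix to vectors is studied in numerical linear algebra. Kuijlaars [4] determined which eigenvalues of a Hermitian matrix the Lanczos method finds when the number of steps is proportional to the dimension. Krylov iterations for the GinUE with a fixed number of steps are analysed in [5]. Lower bounds against all adaptive algorithms are known for extreme eigenvectors and eigenvalues [6–8], for linear systems [9], and for the coarse spectral density of normal matrices [10]. To our knowledge, none of these results describes what remains unknown about bulk eigenvalues on the scale of their spacing, which is the scale probed by the DSFF.

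In this letter we determine the observable fraction of the GinUE DSFF, with its sharp constant and optimised over all adaptive observers. The main step is to show that of order $N^2$ exact numbers, however they are chosen, displace only $O(1)$ of conditional spectral weight inside the horizon. Complete proofs are in the Supplementary Material.

*Observed form factor.* Let $G$ be an $N\times N$ matrix of independent centred complex Gaussians of variance $1/N$, with eigenvalues $z_1,\dots,z_N$ [11]. Write $\Phi_f=\sum_k f(z_k)$ and $\tau\cdot z=\operatorname{Re}(\bar\tau z)$, and put

$$Z(\tau)=\sum_k e^{i\tau\cdot z_k},\qquad K_c(\tau)=\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2 .$$

The DSFF of [1] is $|\mathbb EZ|^2+K_c$. The ramp and plateau come from the connected part $K_c$, which for $N,|\tau|\to\infty$ is asymptotic to

$$R(\tau)=N\big(1-e^{-|\tau|^2/4N}\big).$$

A *protocol* of length $T\le N$ chooses linearly independent vectors $u_1,\dots,u_T$ and records $Gu_1,\dots,Gu_T$. Each $u_j$ is a measurable function of the earlier outputs and of a random seed independent of $G$. Computation is unrestricted. Let $\mathcal F_T$ be the $\sigma$-field of the seed and the record. The simplest protocol is a *trajectory*, which records $Gv,G^2v,\dots,G^Tv$ for a fixed unit vector $v$.

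The conditional DOS is the random measure $\rho_T$ with $\int f\,d\rho_T=\mathbb E[\Phi_f|\mathcal F_T]$. Its Fourier transform $\hat Z=\mathbb E[Z|\mathcal F_T]$ is the best mean-square estimate of $Z$. We define the *observed form factor* as the connected DSFF of $\rho_T$:

$$K_c^{\rm obs}(\tau,T)=\operatorname{Var}\hat Z=K_c(\tau)-\mathbb E|Z-\hat Z|^2. \tag{1}$$

It vanishes at $T=0$ and equals $K_c$ at $T=N$. In the next two theorems $\epsilon\in(0,1)$ is fixed, $N\ge N_0(\epsilon)$, and $c,C>0$ depend only on $\epsilon$.

*Inside the horizon.* Our main estimate holds for every protocol.

**Theorem 1.** *Let $T<(1-\epsilon)N$ and $D=\{z:|z|^2\le 1-T/N-\epsilon\}$. For every protocol there is an event $\mathcal E\in\mathcal F_T$, of probability at least $1-Ce^{-cN}$, on which $\rho_T$ has a smooth density in $D$, and*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\sup_{z\in D}\big|\rho_T(z)-N/\pi\big|^2\Big]\le C. \tag{2}$$

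*In particular, $\operatorname{Var}\mathbb E[\Phi_f|\mathcal F_T]\le C$ for every measurable $f$ with $|f|\le1$ that vanishes outside $D$.*

Suppose the observer studies the record and then names a subset of $D$ of prescribed area $a$. By (2), it contains on average $Na/\pi+O(a)+O(e^{-cN})$ eigenvalues. This is the yield of a blind guess, up to a relative error $O(1/N)$ and an exponentially small term.

The proof has three steps. We first show that no protocol finds an approximate eigenvector for any $z\in D$. We then continue the conditional mean of $\log|\det(G-z)|^2$ analytically in $z$ and $\bar z$ separately. This shows that each new observation changes $\rho_T(z)$ by only $O(N^{-1/2})$ in root mean square, and these changes are martingale increments.

*Outside the horizon.* The radius in Theorem 1 cannot be improved.

**Theorem 2.** *Let $f$ be a bounded $C^1$ function that vanishes for $|z|^2\le1-T/N+\epsilon$. For a trajectory of length $T\le N$,*

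$$\mathbb E\big|\Phi_f-\mathbb E[\Phi_f|\mathcal F_T]\big|^2\le Ce^{-cN}\|f\|_\infty\|\nabla f\|_\infty. \tag{3}$$

Since the gradient may be exponentially large, (3) resolves scales far below the level spacing. The annulus outside the horizon holds about $T$ eigenvalues. A trajectory thus uncovers the spectrum from the edge inwards, at the average rate of one eigenvalue per step.

*Linear ramp in real time.* The two estimates together determine (1).

**Theorem 3.** *Let $N\to\infty$, $|\tau|\to\infty$ and $T/N\to s\in[0,1]$.*

*(i) For every sequence of protocols, $\limsup K_c^{\rm obs}/K_c\le s$.*

*(ii) For a trajectory, if also $\log|\tau|=o(N)$, then $K_c^{\rm obs}/K_c\to s$.*

For $s>0$ and in the range of (ii), the optimal observed form factor is therefore

$$K_c^{\rm obs}(\tau,T)\simeq T\big(1-e^{-|\tau|^2/4N}\big). \tag{4}$$

Three features of (4) stand out. First, real and complex time separate. The early ramp is as hard to observe as the plateau, and any $T=o(N)$ reveals a vanishing fraction of either, although the Heisenberg time of the DSFF is only of order $\sqrt N$. Second, on the plateau (4) reduces to $T$, the linear ramp of the circular unitary ensemble. Third, restarting from new states and choosing them adaptively gain nothing at leading order over watching one trajectory.

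For a trajectory we can also describe the part that is not seen.

**Theorem 4.** *Under the assumptions of Theorem 3(ii), the conditional law of $(Z-\hat Z)/\sqrt{K_c}$ given $\mathcal F_T$ converges weakly, in probability, to the centred circular complex Gaussian law of variance $1-s$. Moreover, the single-sample form factor $\mathcal Q=|Z-\mathbb EZ|^2$ satisfies*

$$\operatorname{Var}\mathbb E[\mathcal Q|\mathcal F_T]\big/\operatorname{Var}\mathcal Q\to s^2 .$$

*Discussion.* The GinUE spectrum has a horizon at $|z|^2=1-T/N$, and the area outside it fixes the observable fraction of the DSFF. The upper bound also covers noisy readout, since independent noise can be included in the seed. Attaining the bound uses exact readout.

Several questions remain open. Theorem 1 concerns the conditional one-point function, and we prove the independence in Theorem 4 only for trajectories. We do not resolve the crossover layer at the horizon, and we do not treat observers with access to $G^*$. It would also be interesting to find the horizon of the kicked top and Markov chains of [1].

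---

# Supplementary Material

The proofs are organised as follows:

- A. Absence of approximate eigenvectors
- B. Mean log-determinant of a shifted Gaussian matrix
- C. Conditional DOS inside the horizon
- D. Trajectories outside the horizon
- E. Observed form factor
- F. Law of the unseen part

Throughout, $\nu=1-T/N$. We write $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. We use the standard bound $\mathbb P(\|G\|>3)\le Ce^{-cN}$.

## A. Absence of approximate eigenvectors

Gram–Schmidt turns the queries into orthonormal vectors $v_1,\dots,v_T$ without changing the information in the record. Put

$$x_j=Gv_j,\quad V_j=(v_1,\dots,v_j),\quad X_j=(x_1,\dots,x_j),\quad \Pi_j=V_jV_j^*,\quad Y_j(z)=X_j-zV_j .$$

The vector $v_j$ is $\mathcal F_{j-1}$-measurable, and the actions of a Gaussian matrix on orthogonal subspaces are independent. By induction, $x_j$ is Gaussian with covariance $I/N$ and independent of $\mathcal F_{j-1}$. Also, given $\mathcal F_j$,

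$$G\overset{d}{=}X_jV_j^*+G'(1-\Pi_j), \tag{S1}$$

where $G'$ is an independent copy of $G$. This is the usual starting point of query lower bounds [6, 7, 9].

**Lemma 1.** *For every protocol, with probability at least $1-Ce^{-cN}$, the least singular value of $Y_T(z)$ is at least $c$ for all $|z|^2\le\nu-\epsilon$.*

*Proof.* The least singular value is 1-Lipschitz in $z$. By a finite net, it suffices to treat a fixed $z$.

A residual in an unexplored direction may be cancelled by a later query, so we discount it. Let $\gamma=\epsilon/2$ and

$$\Lambda_j=\Pi_j+\gamma(1-\Pi_j),\qquad S_j=Y_j^*\Lambda_jY_j\le Y_j^*Y_j .$$

For $u\in\mathbb C^j$ and $w\in\mathbb C$, put $b=Y_ju+wx_{j+1}$ and $a=v_{j+1}^*b$. The quadratic form of $S_{j+1}$ at $(u,w)$ equals $b^*\Lambda_jb-\gamma|a|^2+|a-zw|^2$. Minimising the last two terms over $a$ gives

$$S_{j+1}[u,w]\ge b^*\Lambda_jb-\frac{\gamma|z|^2}{1-\gamma}|w|^2\ge b^*\Lambda_jb-\gamma(\nu-\epsilon/2)|w|^2 .$$

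The range of $Y_j$ is $\mathcal F_j$-measurable and has codimension at least $\nu N$. By the lower tail bound for a Gamma variable, outside an event of probability $Ne^{-\epsilon^2N/32}$,

$$\operatorname{dist}(x_{j+1},\operatorname{ran}Y_j)^2\ge\nu-\epsilon/4\qquad\text{for all }j<T .$$

Assume this, and suppose inductively that $S_j>0$. Set $\eta=S_j^{-1}Y_j^*\Lambda_jx_{j+1}$ and $d=\gamma\epsilon/4$. Completing the square and using $\Lambda_j\ge\gamma$,

$$S_{j+1}[u,w]\ge(u+w\eta)^*S_j(u+w\eta)+d|w|^2 .$$

Hence $S_{j+1}>0$, and inversion gives

$$S_{j+1}^{-1}[y,y']\le y^*S_j^{-1}y+d^{-1}|y'-\eta^*y|^2. \tag{S2}$$

Fix a unit vector $p\in\mathbb C^T$. Let $p^{(j)}$ consist of its first $j$ coordinates, and put $m_j=S_j^{-1}[p^{(j)}]$. Since $\Lambda_j^2\le\Lambda_j$, the $\mathcal F_j$-measurable vector $\Lambda_jY_jS_j^{-1}p^{(j)}$ has squared norm at most $m_j$. Let $e_j$ be its direction, or a fixed unit vector if the direction is undefined.

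The variables $E_j=N|x_{j+1}^*e_j|^2$ are independent standard exponentials, and $|\eta^*p^{(j)}|^2\le m_jE_j/N$. By (S2),

$$m_{j+1}\le\Big(1+\frac{2E_j}{dN}\Big)m_j+\frac2d|p_{j+1}|^2,\qquad\text{so}\qquad m_T\le\frac2d\exp\Big(\frac{2}{dN}\sum_{j<T}E_j\Big).$$

The sum exceeds $20N$ with probability at most $2^Ne^{-10N}$. The unit sphere of $\mathbb C^T$ has a $\frac12$-net with at most $25^N$ points, and $50e^{-10}<1$. A union bound gives $\|S_T^{-1}\|\le 8d^{-1}e^{40/d}$ with the required probability. ∎

## B. Mean log-determinant of a shifted Gaussian matrix

Let $\Gamma$ be an $n\times n$ matrix of independent complex Gaussians of variance one. By unitary invariance we may define

$$F_n(\Omega)=\mathbb E\log|\det(\Gamma+\sqrt nA)|^2,\qquad\Omega=A^*A .$$

Let $\mathcal S_\delta$ be the set of complex matrices within operator norm $\delta$ of some Hermitian matrix with spectrum in $[0,1-\epsilon]$. This set is convex and contains $0$.

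**Lemma 2.** *The function $F_n$ extends to an entire function of the entries of $\Omega$. There is $\delta=\delta(\epsilon)>0$ such that, for $n\ge n_0(\epsilon)$ and $\Omega,\Omega'\in\mathcal S_\delta$,*

$$|F_n(\Omega)-F_n(\Omega')|\le C\|\Omega-\Omega'\|_1 .$$

*Proof. Step 1: the density of singular values at zero.* Suppose first that $n\Omega$ has distinct positive eigenvalues $\mu_k$. The squared singular values $\xi_k$ of $\Gamma+\sqrt nA$ have joint density proportional to [12]

$$\prod_{k<l}(\xi_l-\xi_k)\,\det[\psi_{\mu_k}(\xi_l)],\qquad\psi_\mu(\xi)=e^{-\xi-\mu}I_0(2\sqrt{\mu\xi}).$$

Their one-point density is therefore $\sum_kq_k\psi_{\mu_k}$, where the polynomials $q_k$ have degree less than $n$ and satisfy $\int q_k\psi_{\mu_l}=\delta_{kl}$.

The Laguerre polynomials obey $\int(-1)^mm!\,L_m\psi_\mu=\mu^m$ and $L_m(0)=1$. Thus $q_k(0)=\int_0^\infty e^{-x}\ell_k(-x)\,dx$, where $\ell_k$ is the Lagrange basis for the nodes $\mu_k$. The one-point density at zero is $\sum_kq_k(0)e^{-\mu_k}$. By residues and a rescaling, it equals

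$$\kappa(\Omega)=n\int_0^\infty dx\oint\frac{dy}{2\pi i}\,\frac{e^{n(y-x)}}{x-y}\left[\frac{\det(x+\Omega)}{\det(y+\Omega)}-1\right].$$

The contour surrounds the spectrum of $-\Omega$, and the integrand is regular at $y=x$. Hence $\kappa$ is entire in $\Omega$, and $\kappa(0)=n$.

*Step 2: an exact formula.* For $g_\eta(M)=\log\det(M^*M+\eta)$, direct differentiation gives

$$\sum_{a,b}\partial_{M_{ab}}\partial_{\bar M_{ab}}g_\eta=\eta\,[\operatorname{Tr}(M^*M+\eta)^{-1}]^2 .$$

Let $\xi_k$ now be the squared singular values of $\sqrt\sigma\,\Gamma+\sqrt nA$. The heat equation yields

$$\frac{d}{d\sigma}\mathbb E\,g_\eta(\sqrt\sigma\,\Gamma+\sqrt nA)=\mathbb E\sum_{k,l}\frac{\eta}{(\xi_k+\eta)(\xi_l+\eta)} .$$

The joint density is continuous and decays exponentially. As $\eta\to0$, the terms with $k\ne l$ are therefore $O(\eta\log^2\eta)$, and the diagonal terms tend to $\kappa(\Omega/\sigma)/\sigma$. Both statements are locally uniform in $\sigma>0$. The expectation on the left tends to $n\log\sigma+F_n(\Omega/\sigma)$. Integrating in $a=1/\sigma$,

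$$F_n(\Omega)=F_n(0)+\int_0^1\frac{n-\kappa(a\Omega)}{a}\,da .$$

This extends to all $\Omega\ge0$ by continuity, and it defines the entire extension.

When we differentiate in a direction $B$, the resolvent identity cancels the factor $x-y$ and the integrals separate:

$$DF_n(\Omega)[B]=n\int_0^1\operatorname{Tr}\big[B\,J_+(a\Omega)J_-(a\Omega)\big]\,da,$$

$$J_+(\Omega)=\int_0^\infty e^{-nx}\operatorname{adj}(x+\Omega)\,dx,\qquad J_-(\Omega)=\oint\frac{dy}{2\pi i}\,\frac{e^{ny}(y+\Omega)^{-1}}{\det(y+\Omega)} .$$

By convexity of $\mathcal S_\delta$, it remains to prove $\|J_+\|\,\|J_-\|\le C/n$ on $\mathcal S_\delta$.

*Step 3: a common saddle point.* Let $\|\Omega-\Omega_0\|\le\delta$, where $\Omega_0$ is Hermitian with eigenvalues $\omega_k\in[0,1-\epsilon]$. Put $\phi(x)=x-n^{-1}\log\det(x+\Omega)$, and define $\phi_0$ in the same way from $\Omega_0$.

The function $\phi_0$ is convex on $(0,\infty)$, with $\phi_0''(x)\ge(1+x)^{-2}$. Its minimiser $x_0$ solves $n^{-1}\sum_k(x_0+\omega_k)^{-1}=1$. Hence $x_0\in[\epsilon,1]$, and $\phi_0''(x_0)\ge1$ by Cauchy–Schwarz.

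On $\operatorname{Re}x\ge\epsilon/2$, the first three derivatives of $\phi_0$ are bounded, while $\phi-\phi_0$ and its first three derivatives are $O(\delta)$. For small $\delta$ there is thus a point $x_*=x_0+O(\delta)$ with $\phi'(x_*)=0$. Moreover, for some $u_0=u_0(\epsilon)\le\epsilon/4$ and all real $|u|\le u_0$,

$$\operatorname{Re}[\phi(x_*+u)-\phi(x_*)]\ge u^2/4,\qquad\operatorname{Re}[\phi(x_*+iu)-\phi(x_*)]\le-u^2/4. \tag{S3}$$

From now on $\delta$ is taken small compared with $u_0$.

For $J_-$, open the contour into the line $x_*+i\mathbb R$, on which $\|(y+\Omega)^{-1}\|\le C$. Since $x_0+\omega_k\le2$,

$$\operatorname{Re}\phi_0(x_0+iu)\le\phi_0(x_0)-\tfrac12\log(1+u^2/4).$$

For $|u|\ge u_0$, half of this decrease absorbs the $O(\delta)$ error. Together with (S3), this gives

$$\|J_-\|\le C|e^{n\phi(x_*)}|\int(1+u^2/4)^{-n/4}du\le Cn^{-1/2}|e^{n\phi(x_*)}| .$$

For $J_+$, replace the interval $[x_0-u_0,x_0+u_0]$ by the segment $x_*+[-u_0,u_0]$ and two connectors of length $O(\delta)$. By (S3), these pieces contribute at most $Cn^{-1/2}|e^{-n\phi(x_*)}|$.

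On the rest of the positive axis, the singular values of $x+\Omega$ are at most $x+\omega_k+\delta$. The norm of the adjugate is the product of the $n-1$ largest of them. By convexity of $\phi_0$, the integrand therefore has norm at most

$$\delta^{-1}e^{n\delta-n\phi_0(x+\delta)}\le\delta^{-1}e^{Cn\delta-c_1n|x-x_0|}\,|e^{-n\phi(x_*)}| ,$$

where $c_1>0$ does not depend on $\delta$. Since $|x-x_0|\ge u_0$, this part is exponentially smaller when $\delta$ is small. Thus $\|J_+\|\le Cn^{-1/2}|e^{-n\phi(x_*)}|$, and the two exponentials cancel in the product. ∎

## C. Conditional DOS inside the horizon

We prove Theorem 1, using both lemmas with $\epsilon/2$ in place of $\epsilon$. Let $D'=\{|z|^2\le\nu-\epsilon/2\}$. Let $\mathcal E_j$ be the event that $\|X_j\|\le3$ and that $Y_j(z)$ has least singular value at least $c_0$ throughout $D'$, where $c_0$ comes from Lemma 1. These events decrease with $j$, and $\mathcal E=\mathcal E_T$ has probability at least $1-Ce^{-cN}$.

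**1. The conditional potential.** Put $h_j(z)=\mathbb E[\log|\det(G-z)|^2\,|\,\mathcal F_j]$. By Fubini, $\rho_j=\Delta h_j/4\pi$ as distributions.

Let $n=N-j\ge\epsilon N$. Let $V_\perp$ and $U_\perp$ be isometries onto the orthogonal complements of $\operatorname{ran}V_j$ and $\operatorname{ran}Y_j(z)$. We choose $V_\perp$ as a function of $V_j$. Writing $Y=Y_j(z)$, block triangularity gives

$$|\det(G-z)|^2=\det(Y^*Y)\,\big|\det(U_\perp^*GV_\perp-zU_\perp^*V_\perp)\big|^2 .$$

By (S1), $U_\perp^*GV_\perp$ is conditionally distributed as $\Gamma/\sqrt N$. On $\mathcal E_j$ and for $z\in D'$, it follows that

$$h_j(z)=\operatorname{Tr}\log(Y^*Y)+F_n(\Omega)-n\log N, \tag{S4}$$

$$\Omega=\frac Nn|z|^2\,V_\perp^*\big[1-Y(Y^*Y)^{-1}Y^*\big]V_\perp .$$

The bracket is an orthogonal projection, so $0\le\Omega\le1-\epsilon/2$.

**2. Analytic continuation.** In (S4), replace $Y^*$ by $Y^\sharp=X_j^*-wV_j^*$ and $|z|^2$ by $zw$. Let $(z,w)$ lie within a small distance, depending only on $\epsilon$, of $(z_0,\bar z_0)$ with $z_0\in D'$.

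On $\mathcal E_j$, the matrix $Y^\sharp Y$ is then bounded, its Hermitian part is at least $c_0^2/2$, and $\Omega\in\mathcal S_\delta$. Hence $h_j$ extends holomorphically in $(z,w)$. By Lemma 2, the extension differs from a constant by at most $CN$.

Now fix the past $\mathcal F_{j-1}$, which fixes $V_j$ and $V_\perp$. Compare two values $x,x'$ of the new column $x_j$ for which $\mathcal E_j$ holds. The two matrices $Y^\sharp Y$ differ by a matrix of rank at most two and norm at most $C\|x-x'\|$. The bound on the Hermitian part holds on the segment joining them, so the terms $\operatorname{Tr}\log$ differ by at most $C\|x-x'\|$.

By the resolvent identity, the two matrices $\Omega$ differ by a matrix of rank at most four and norm at most $C\|x-x'\|$. Lemma 2 then gives the same bound for the terms $F_n$. Cauchy's estimates now show that, on $\mathcal E_j$, for $z$ in the interior of $D'$ and $|\alpha|\le3$,

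$$|\partial^\alpha\rho_j(z)|\le CN,\qquad|\partial^\alpha\rho_j(z;x)-\partial^\alpha\rho_j(z;x')|\le C\|x-x'\|. \tag{S5}$$

**3. The martingale.** Let $D''=\{|z|^2\le\nu-3\epsilon/4\}$, and fix $z\in D''$ and $|\alpha|\le2$. Let $\varphi$ be a fixed smooth probability density on the unit disc, rescaled to radius $1/N$. Put

$$f=(\partial^\alpha\varphi)(z-\cdot),\qquad M_j=\mathbb E[\Phi_f|\mathcal F_j].$$

Then $|M_j|\le CN^5$ always, and $M_j=(\varphi*\partial^\alpha\rho_j)(z)$ on $\mathcal E_j$.

Given the past, (S5) shows that $M_j$ is a $C$-Lipschitz function of $x_j$ on the set where $\mathcal E_j$ holds. Extend it to a real $C$-Lipschitz function on $\mathbb C^N$. By the Gaussian Poincaré inequality, the extension has variance at most $C/N$. With an independent copy $x_j'$ of $x_j$,

$$\mathbb E|M_j-M_{j-1}|^2=\tfrac12\,\mathbb E|M_j(x_j)-M_j(x_j')|^2\le\frac CN+CN^{10}\,\mathbb P(\mathcal E_j^c).$$

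Summing over $j\le T$ gives $\mathbb E|M_T-M_0|^2\le C$.

By (S5), $M_T=\partial^\alpha\rho_T(z)+O(1)$ on $\mathcal E$. The unconditioned DOS is [11]

$$\rho_0(z)=\frac N\pi e^{-N|z|^2}\sum_{m<N}\frac{(N|z|^2)^m}{m!}.$$

On $D'$ it equals $N/\pi+O(e^{-cN})$, and so do its first two derivatives after subtracting the constant $N/\pi$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|\partial^\alpha(\rho_T-N/\pi)(z)|^2\big]\le C .$$

Integrate over $z\in D''$ and apply the Sobolev embedding $H^2(D'')\subset L^\infty(D'')$. This proves (2). The last assertion of Theorem 1 follows because $|\Phi_f|\le N$ off $\mathcal E$. ∎

## D. Trajectories outside the horizon

We prove Theorem 2. The case $T=N$ is trivial, so let $n=N-T\ge1$. Write $p(z)=\det(z-G)$, and let $P_k=\operatorname{adj}(z_k-G)/p'(z_k)$ be the rank-one spectral projections.

**1. Outer eigenvectors are nearly explored.** We claim that

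$$\mathbb E\sum_{|z_k|^2\ge\nu+\epsilon}\|(1-\Pi_T)P_k\|\le Ce^{-cN}. \tag{S6}$$

For a trajectory, $v_1=v$ and $b_jv_{j+1}=(1-\Pi_j)Gv_j$ with $b_j>0$. The $b_j$ are independent, with $\mathbb Eb_j^2=1-j/N$ (compare [5]).

Complete $v_1,\dots,v_{T+1}$ to an $\mathcal F_T$-measurable orthonormal basis. In this basis the first $T$ columns of $G$ have Hessenberg form, with subdiagonal $b_j$. The lower right $n\times n$ block $G_{22}$ is Gaussian and independent of the record. Cramer's rule gives

$$\mathbf q(z):=(1-\Pi_T)\operatorname{adj}(z-G)\,v=b_1\cdots b_T\,\operatorname{adj}(z-G_{22})\,e_1 .$$

Expand the minors into monomials in the Gaussian entries. These monomials are orthogonal, so

$$\mathbb E\|\mathbf q(z)\|^2=\frac{(N-1)!}{N^{N-1}}\sum_{m<n}(n-m)\frac{(N|z|^2)^m}{m!}. \tag{S7}$$

In the joint eigenvalue density [11], division by $|p'(z_k)|^2$ decouples $z_k$ from the other eigenvalues. Thus, for every Borel set $S$,

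$$\mathbb E\sum_{z_k\in S}|p'(z_k)|^{-2}=\int_S\frac{N^N}{\pi(N-1)!}\,e^{-N|z|^2}d^2z. \tag{S8}$$

The product of (S7) and the integrand of (S8) is at most $N^2\,\mathbb P(\operatorname{Poisson}(N|z|^2)<n)$. This is at most $Ce^{-cN}$ when $|z|^2\ge\nu+\epsilon/2$.

Cover $\{\nu+\epsilon\le|z|^2\le9\}$ by $O(N^2)$ squares of side $1/N$. Since $\|\mathbf q\|^2$ is subharmonic, its supremum on a square is at most $C$ times its average on the concentric disc of radius $2/N$. The integrand of (S8) varies by a bounded factor on that disc. Since $(1-\Pi_T)P_kv=\mathbf q(z_k)/p'(z_k)$, Cauchy–Schwarz on each square gives

$$\mathbb E\sum_{\nu+\epsilon\le|z_k|^2\le9}\|(1-\Pi_T)P_kv\|\le Ce^{-c_2N}.$$

Let $l_k$ be a unit left eigenvector. Then $\|(1-\Pi_T)P_kv\|=\|(1-\Pi_T)P_k\|\,|l_k^*v|$. The terms of (S6) with $|z_k|\le3$ and $|l_k^*v|\ge e^{-c_2N/2}$ therefore have an exponentially small sum.

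By unitary invariance, the expected number of remaining terms is at most $N^2e^{-c_2N}+N\,\mathbb P(\|G\|>3)$. Integrating the finite-$N$ formula for the mean eigenvector self-overlap [13] gives $\mathbb E\sum_k\|P_k\|^2=N(N+1)/2$. A second application of Cauchy–Schwarz proves (S6).

**2. Resampling the unexplored columns.** For $0\le\theta\le\pi/2$, put

$$G_\theta=G\Pi_T+(G\cos\theta+G'\sin\theta)(1-\Pi_T).$$

By (S1), given $\mathcal F_T$, each $G_\theta$ has the conditional law of $G$, and $G_0$ and $G_{\pi/2}$ are independent. The derivative $\dot G_\theta$ is conditionally independent of $G_\theta$ and distributed as $G'(1-\Pi_T)$.

Almost surely, the eigenvalues of this analytic family are simple except at finitely many $\theta$. Away from those values, $\dot z_k=\operatorname{Tr}(P_k\dot G_\theta)$. Given the record and $G_\theta$, this is a centred Gaussian of variance $\|(1-\Pi_T)P_k\|^2/N$. Integrating over $\theta$ and using (S6),

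$$\mathbb E|\Phi_f(G_0)-\Phi_f(G_{\pi/2})|\le Ce^{-cN}\|\nabla f\|_\infty .$$

The left side of (3) equals $\frac12\mathbb E|\Phi_f(G_0)-\Phi_f(G_{\pi/2})|^2$, and $|\Phi_f|\le N\|f\|_\infty$. This proves Theorem 2. ∎

## E. Observed form factor

For a real cutoff $\chi$, write $Z_\chi=\sum_k\chi(z_k)e^{i\tau\cdot z_k}$. Let $\mathbb D$ be the open unit disc.

**Lemma 3.** *Let $\chi$ and $\chi'$ each be the sum of a real constant and a real function in $C_c^\infty(\mathbb D)$. As $N,|\tau|\to\infty$,*

$$\frac{\operatorname{Cov}(Z_\chi,Z_{\chi'})}{R(\tau)}\to\frac1\pi\int_{\mathbb D}\chi\chi',\qquad\frac{\operatorname{Cov}(Z_\chi,\overline{Z_{\chi'}})}{R(\tau)}\to0 .$$

*Here the covariance is antilinear in its second argument. In particular $K_c/R\to1$.*

*Proof.* The eigenvalues form a determinantal process [11]. Its kernel $\mathsf K$ projects onto the first $N$ orbitals $z^me^{-N|z|^2/2}$ of the lowest Landau level.

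*Constant cutoffs.* Projected onto the whole level, multiplication by $e^{i\tau\cdot z}$ becomes $e^{-|\tau|^2/8N}e^{i\mathsf H}$ [14]. Here $\mathsf H=(\tau\mathsf a+\bar\tau\mathsf a^\dagger)/2\sqrt N$, and $\mathsf a$ is the lowering operator of the orbitals. Hence

$$K_c=N-\|\mathsf Ke^{i\tau\cdot z}\mathsf K\|_{\rm HS}^2=R+e^{-|\tau|^2/4N}\|(1-\mathsf K)e^{i\mathsf H}\mathsf K\|_{\rm HS}^2 .$$

The last squared norm is at most $\|[e^{i\mathsf H},\mathsf K]\|_1\le\|[\mathsf H,\mathsf K]\|_1=|\tau|$. Since $Re^{|\tau|^2/4N}\ge|\tau|^2/4$, we obtain $0\le K_c/R-1\le4/|\tau|$.

*One cutoff supported in the bulk.* Let $\mathsf K_\infty$ be the kernel of the whole level. For $w$ in a compact subset of $\mathbb D$,

$$\|\mathsf K_\infty(\cdot,w)-\mathsf K(\cdot,w)\|_{L^2}^2=N/\pi-\rho_0(w)=O(e^{-cN}).$$

Also $|\mathsf K_\infty(z,w)|^2=(N/\pi)^2e^{-N|z-w|^2}$. If $f,g$ are bounded and $g$ is supported in that compact set, it follows that

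$$\operatorname{Cov}(\Phi_f,\Phi_g)=\frac N\pi\int\overline{g(w)}\,\big[f(w)-\mathbb Ef(w+\zeta)\big]\,d^2w+O(e^{-cN}),$$

where $\zeta$ is a centred complex Gaussian of variance $1/N$. The error depends on $f,g$ only through their suprema and the compact set.

The operator $f\mapsto N[f-\mathbb Ef(\cdot+\zeta)]$ has Fourier multiplier $R$. This settles the case $\chi=1$, $\chi'\in C_c^\infty(\mathbb D)$.

For two compactly supported cutoffs, note that $R(k)=\frac N2\mathbb E|1-e^{ik\cdot\zeta}|^2\le|k|^2/4$. The triangle inequality then gives

$$|\sqrt{R(\tau+k)}-\sqrt{R(\tau)}|\le|k|/2 .$$

Since $R(\tau)\to\infty$ and the Fourier transforms of the cutoffs decay rapidly, Plancherel's theorem gives the first limit.

It also gives the second limit, because the two transforms are then concentrated near $\tau$ and $-\tau$. The second limit extends to general cutoffs by approximating them in $L^2(\mathbb D)$ and using the first. ∎

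*Proof of Theorem 3.* For (i) we may assume $s<1$. Fix a small $\epsilon>0$. Choose a smooth $\chi$ with $0\le\chi\le1$, equal to one on $|z|^2\le1-s-3\epsilon$ and vanishing for $|z|^2\ge1-s-2\epsilon$.

Conditional expectation reduces variance. By Theorem 1 and Lemma 3,

$$\sqrt{K_c^{\rm obs}}\le C+\sqrt{\operatorname{Var}Z_{1-\chi}}\le C+\sqrt{(s+3\epsilon+o(1))K_c}\,.$$

Since $K_c\to\infty$ and $\epsilon$ is arbitrary, (i) follows.

For (ii) we may assume $s>0$. Now take $\chi$ equal to one on $|z|^2\le1-s+2\epsilon$ and vanishing for $|z|^2\ge1-s+3\epsilon$, where $3\epsilon<s$. Theorem 2 applies to $Z_{1-\chi}$, and its error $Ce^{-cN}(1+|\tau|)$ tends to zero. Therefore

$$\big(\mathbb E|Z-\hat Z|^2\big)^{1/2}\le\sqrt{\operatorname{Var}Z_\chi}+o(1)\le\sqrt{(1-s+3\epsilon+o(1))K_c}\,.$$

Together with (1) and part (i), this proves (ii). ∎

## F. Law of the unseen part

We prove Theorem 4. Put $W=(Z-\hat Z)/\sqrt{K_c}$ and $\hat W=(\hat Z-\mathbb EZ)/\sqrt{K_c}$.

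**1. Unconditional Gaussianity.** We use the standard cumulant argument [15]. For bounded real $f$ and $m\ge2$, the $m$th cumulant of $\Phi_f$ is a linear combination of the traces $\operatorname{Tr}(\mathsf Kf^{m_1}\cdots\mathsf Kf^{m_r})$ with $\sum m_i=m$. The coefficients depend only on the $m_i$ and sum to zero.

Removing an interior factor $\mathsf K$ changes such a trace by at most $C_m\|f\|_\infty^{m-2}\operatorname{Var}\Phi_f$. This is because

$$\|(1-\mathsf K)f^a\mathsf K\|_{\rm HS}^2=\operatorname{Var}\Phi_{f^a}\le a^2\|f\|_\infty^{2a-2}\operatorname{Var}\Phi_f .$$

The cumulant therefore obeys the same bound. With Lemma 3, any finite family $(Z_\chi-\mathbb EZ_\chi)/\sqrt{K_c}$ converges, with all moments, to a circular Gaussian vector with covariances $\pi^{-1}\int_{\mathbb D}\chi\chi'$. By Jensen's inequality, conditional expectations of these variables have bounded moments of all orders.

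**2. Sweeping the horizon inwards.** If $s=1$, then $W\to0$ in $L^2$ by Theorem 3. Assume $s<1$, and fix $\lambda\in\mathbb C$ and an integer $L$.

Continue the trajectory to the times $T_0=T$ and $T_a=\lfloor N(s+(1-s)a/L)\rfloor$ for $1\le a\le L$. The corresponding horizons converge to circles that bound $L$ open annuli of equal area. Choose $\chi_a$ smooth and compactly supported in the $a$th annulus, with $0\le\chi_a\le1$, and equal to one there outside a set of area $L^{-2}$. Put

$$A_a=\operatorname{Re}\big[\bar\lambda(Z_{\chi_a}-\mathbb EZ_{\chi_a})\big]/\sqrt{K_c},\qquad A_a'=\mathbb E[A_a|\mathcal F_{T_a}]-\mathbb E[A_a|\mathcal F_{T_{a-1}}].$$

The support of $\chi_a$ lies inside the horizon at time $T_{a-1}$ and outside it at time $T_a$. Theorems 1 and 2 give $A_a'-A_a\to0$ in $L^2$.

Thus the martingale differences $A_a'$ converge jointly, with all moments, to independent centred Gaussians. Their variances $\sigma_a^2$ are $O(1/L)$, and their sum $\sigma^2$ tends to $(1-s)|\lambda|^2/2$ as $L\to\infty$.

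By Theorem 2, the spectrum at any fixed distance outside the first horizon contributes $o(1)$ to $W$ in $L^2$. By Lemma 3, what remains after removing the $\chi_a$ has small variance. Hence

$$\limsup_{N\to\infty}\mathbb E\Big|\operatorname{Re}(\bar\lambda W)-\sum_aA_a'\Big|^2=O(1/L).$$

Following McLeish [16], consider $\mathcal P=\prod_a(1+iA_a')$, which satisfies $\mathbb E[\mathcal P|\mathcal F_T]=1$. Then

$$\mathbb E\Big|\mathbb E\big[e^{i\sum A_a'}\big|\mathcal F_T\big]-e^{-\sigma^2/2}\Big|^2\le\mathbb E\big|e^{i\sum A_a'}-e^{-\sigma^2/2}\mathcal P\big|^2\longrightarrow1-e^{-\sigma^2}\prod_a(1+\sigma_a^2),$$

where the limit is a Gaussian integral. It tends to zero as $L\to\infty$. Therefore

$$\mathbb E\big[e^{i\operatorname{Re}(\bar\lambda W)}\big|\mathcal F_T\big]\to e^{-(1-s)|\lambda|^2/4}$$

in probability, for every $\lambda$. This is the first assertion.

**3. The single-sample form factor.** The sum $\hat W+W$ tends to a circular Gaussian of variance one, and $\hat W$ is $\mathcal F_T$-measurable. Dividing characteristic functions shows that $\hat W$ tends to a circular Gaussian of variance $s$.

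The moment bounds give $\mathbb E[|W|^2|\mathcal F_T]\to1-s$ in $L^2$. Since

$$\mathbb E[\mathcal Q|\mathcal F_T]/K_c=|\hat W|^2+\mathbb E[|W|^2|\mathcal F_T],$$

the variance of the left side tends to $s^2$. The variance of $\mathcal Q/K_c=|\hat W+W|^2$ tends to one. ∎
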